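# Near-Optimal Subproblem Complexity for Monotone Variational Inequalities with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavdarova et al. (2024) proved that $K$ steps of the primal-dual method ACVI reduce the gap function of a constrained monotone variational inequality to $\mathcal O(1/\sqrt K)$, with no Lipschitz assumption on the operator. Halpern's iteration improves this to $\mathcal O(1/K)$, the optimal rate for general fixed-point problems. We show that the two subproblems of ACVI allow faster rates. For $m$ convex constraints with Lipschitz gradients and any continuous monotone operator, our method has a feasible last iterate with gap at most $\varepsilon$ after
$$\mathcal O\big(\varepsilon^{-1/2}+\min\{m,\varepsilon^{-2/3}\}\log^2(m/\varepsilon)\big)$$
steps, independently of the dimension. The rate is thus $\mathcal O(1/K^2)$ for fixed $m$, and $\tilde{\mathcal O}(1/K^{3/2})$ with only logarithmic dependence on $m$. The subproblems may be solved inexactly. A lower bound for deterministic methods matches the first term, and matches the second up to its logarithmic factor. For constraints that are only continuously differentiable, we obtain the rate $o(1/K)$, with optimal dependence on the modulus of continuity of their gradients.

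## 1 Introduction

Given an operator $F$ and a convex set $\mathcal C\subset\mathbb R^n$, the variational inequality (VI) problem asks for $x^\star\in\mathcal C$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\text{for all }x\in\mathcal C.\tag{cVI}$$
Convex minimization and convex-concave games are the basic examples in which $F$ is monotone. This paper concerns sets given by linear equalities and general convex inequalities,
$$\mathcal C=\{x\in\mathbb R^n:\ \mathbf Cx=\mathbf d,\ \ \varphi_i(x)\le0,\ i\in[m]\}.\tag{CS}$$

The ACVI method of Yang et al. (2023) avoids projecting onto $\mathcal C$ by solving two subproblems per step. The $x$-subproblem involves $F$ and the equalities. The $y$-subproblem involves only a logarithmic barrier for the inequalities.

Chavdarova et al. (2024, Theorem 3.1) showed that both the gap at $x_K$ and the distance $\|x_K-y_K\|$ are $\mathcal O(1/\sqrt K)$. They assume that $F$ is continuous and monotone, that the $\varphi_i$ are convex and $C^1$, and that $F$ is strictly monotone or some $\varphi_i$ is strictly convex. The point $x_K$ need not be feasible. Their Theorem 3.2 allows inexact subproblem solutions when $F$ is Lipschitz.

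An ACVI step is a Douglas–Rachford step, so the accelerations of Lieder (2021) and Kim (2021) give the rate $\mathcal O(1/K)$. This cannot be improved for general nonexpansive maps (Park and Ryu, 2022). To our knowledge it is the best dimension-free rate available for these subproblems. Two questions remain:

- *Does the functional form of (CS) permit a rate faster than $1/K$ for every continuous monotone operator?*
- *How does the best possible rate depend on the number of constraints?*

We answer the first question positively and settle the second up to logarithms. The dual variable of ACVI is a nonnegative combination of $m$ constraint gradients, and near a solution its weights have bounded sum. It therefore lies close to a polytope with at most $m+1$ vertices, whereas a fixed-point analysis treats it as an arbitrary point of a ball. Our method learns this polytope as it runs. It turns each ACVI step into a cutting plane and starts the next step from the centroid of a measure adapted to the polytope.

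The paper makes four contributions.

- For constraints with Lipschitz gradients, we prove the bound stated in the abstract (Theorem 3.1). The output is exactly feasible and the subproblems may be inexact. Neither a strictness assumption nor a Lipschitz operator is needed.
- For $C^1$ constraints whose gradients have modulus of continuity $\omega$, we obtain the rate $\mathcal O(\omega(1/K)/K)=o(1/K)$ by smoothing the constraints (Theorem 3.2). This covers every problem allowed by Chavdarova et al. (2024, Theorem 3.1).
- We give a variant with explicit rank-one updates in place of centroids that retains the rate $\mathcal O(1/K^2)$ (Theorem 4.1).
- We prove lower bounds that hold even if the constraints are fully known and all computation not involving $F$ is free (Theorem 5.1).

### 1.1 Related Works

**VIs with functional constraints.** Zhang et al. (2024) and Boob et al. (2023) give first-order methods that bound the weak gap and the constraint violation. For Lipschitz $F$ and smooth constraints, Wu et al. (2026) need $\mathcal O(1/\varepsilon)$ evaluations of $F$ and $\mathcal O(1/\sqrt\varepsilon)$ constraint gradients for the same criteria. We work in the model of Chavdarova et al. (2024), which counts subproblems, uses the strong gap and imposes no modulus of continuity on $F$. One subproblem may take many evaluations of $F$, so our bounds do not conflict with the $\Omega(1/\varepsilon)$ lower bound for evaluations.

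**Few constraints and small feasible sets.** For smooth convex minimization, Xu (2022) nests an accelerated method inside a cutting-plane method for the multipliers. The resulting cost is the accelerated cost multiplied by a power of $m$. Fomin and Gasnikov (2026) avoid accurate inner solves for saddle-point problems with a low-dimensional block. Our bound is additive in $m$ and applies to general monotone operators.

Bullins et al. (2026), Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) obtain faster rates for convex minimization over sets such as the $\ell_1$ ball. Our term $\varepsilon^{-2/3}$ comes from a similar effect in the dual variable. The same exponent appears in lower bounds for matrix games (Kornowski and Shamir, 2025).

**Techniques we build on.** Our cuts are the separators of projective splitting (Eckstein and Svaiter, 2008). Cutting through centroids goes back to Levin (1965) and Newman (1965), and centroids of log-concave priors are the Bayes points of learning theory (Gilad-Bachrach et al., 2004). Our stopping test is an accuracy certificate in the sense of Nemirovski et al. (2010). The outer loop uses accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023), developed for VIs by Ji et al. (2026). The lower bound adapts the chain constructions of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

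## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise. The closed ball is $\mathbb B(x,r)$, and $\Pi_S$ is the projection onto $S$. In the step counts of our theorems, $\mathcal O(\cdot)$ hides only absolute constants.

**Problem.** Let $\mathcal C_==\{x:\mathbf Cx=\mathbf d\}$ and $\mathcal C_<=\{x:\varphi_i(x)<0,\ i\in[m]\}$. Let $P$ be the orthogonal projector onto $\ker\mathbf C$. Throughout, we assume that:

- $F$ is continuous and monotone on $\mathcal C_=$, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$ there;
- $m\ge 1$, and each $\varphi_i:\mathbb R^n\to\mathbb R$ is convex and $C^1$;
- $\mathcal C$ is compact, and a point $x^\circ\in\mathcal C_=\cap\mathcal C_<$ is given.

Fix positive constants $s,D,M,G$ such that $G\ge s/D$ and
$$\varphi_i(x^\circ)\le-s,\qquad \operatorname{diam}\mathcal C\le D,\qquad\|F(x^\circ)\|\le M,\qquad\|\nabla\varphi_i\|\le G\ \text{ on }\mathbb B(x^\circ,3D).$$
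Such constants always exist. The quantity $\Lambda=4MD/s$ will bound the multipliers.

**Definition 2.1** (gap function). $\mathcal G(x,\mathcal C)=\max_{x'\in\mathcal C}\langle F(x),x-x'\rangle$.

**Definition 2.2** (ACVI step). For $\mu>0$, let $g=-\mu\sum_i\log(-\varphi_i)$ on $\mathcal C_<$ and $g=+\infty$ elsewhere. A step from $(z,w)\in\mathbb R^{2n}$ with penalty $\beta>0$ computes
$$x\in\mathcal C_=\quad\text{with}\quad P\big(F(x)+w+\beta(x-z)\big)=0,\tag{X}$$
$$y=\operatorname*{argmin}_{y'}\ g(y')+\tfrac\beta2\|y'-x-w/\beta\|^2.\tag{Y}$$

ACVI takes its next step from $(y,\,w+\beta(x-y))$. We keep the two subproblems and choose their inputs differently.

## 3 Convergence of Cutting-Plane ACVI for Monotone VIs

### 3.1 Last-iterate convergence for smooth constraints

Suppose that every $\nabla\varphi_i$ is $H$-Lipschitz on $\mathbb R^n$, with $H>0$. For a target accuracy $0<\varepsilon\le MD$, set
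$$\kappa=\frac{\Lambda HD^2}{\varepsilon},\qquad\Gamma=\frac{\Lambda GD}{\varepsilon},\qquad J=\lceil\log_{16}(\kappa+8m\Gamma)\rceil,$$
$$\mu=\frac{\varepsilon}{4m},\qquad\eta=\frac{\varepsilon}{4D},\qquad\zeta=\frac{\mu}{2\Lambda G},\qquad\chi=\frac\eta\zeta,\qquad\sigma=\frac{\eta}{2^{14}J}.$$
The method runs through stages $j=-J,\dots,J$, with parameters
$$r_j=16^{-j}D,\qquad\hat r_j=\min\{r_j,2D\},\qquad\rho_j=4\sqrt{\Lambda H\eta r_j},\qquad\eta_j=\frac\eta6\Big(2^{-|j|}+\frac1J\Big),$$
$$\alpha_j=\frac{\eta_j}{r_j},\qquad\delta_j=\frac{\eta_jr_j}{1024},\qquad T_j=2^{-|j|}\sqrt\kappa+J\min\{m,\Gamma^{2/3}\},\qquad\beta_j=\frac{T_j\delta_j}{\hat r_j^2}.$$

Stage $j$ receives a primal-dual center $(\bar u_j,\bar v_j)$ and estimates $q_{j,i}\in\mathbb B(0,G)$ of the constraint gradients. These define a polytope and a search region,
$$Q_j=\Lambda\operatorname{conv}\{0,q_{j,1},\dots,q_{j,m}\},\qquad S_j=\{(u,v):\|u-\bar u_j\|\le\hat r_j,\ \operatorname{dist}(v,Q_j)\le\rho_j\}.$$
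The primal and dual variables are regularized through
$$F_j(u)=F(u)+\sum_{k=-J}^j\alpha_k(u-\bar u_k),\qquad E_j(v)=\chi^{-2}\sum_{k=-J}^j\alpha_k(v-\bar v_k).$$
We also use rescaled coordinates,
$$\Psi_j(u,v)=\frac4{\sqrt{\delta_j}}\Big(\sqrt{\beta_j}\,(u-\bar u_j),\frac v{\sqrt{\beta_j}}\Big),\qquad\mathcal K_j=\Psi_j(\{\bar u_j\}\times Q_j).$$
The set $\mathcal K_j$ is the convex hull of $0$ and $m$ points of norm at most $R_j=4\Lambda G/\sqrt{\beta_j\delta_j}$.

> **Algorithm 1: Cutting-plane ACVI (C-ACVI).**
>
> 1. Set $\bar u_{-J}=x^\circ$, $\bar v_{-J}=0$ and $q_{-J,i}=\nabla\varphi_i(x^\circ)$.
> 2. For $j=-J,\dots,J$: repeat lines 3–7 for $t=1,2,\dots$, and then execute line 8.
> 3. Let $(z_t,w_t)$ be the centroid of the density $\exp\big(-\frac12\operatorname{dist}(\Psi_j(u,v),\mathcal K_j)^2\big)$ restricted to $\{(u,v):\ell_k(u,v)\le\ell_k(z_k,w_k),\ k<t\}$. Only cuts from the current stage are used.
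> 4. Find $x_t\in\mathcal C_=$ such that $e_t=P\big(F_j(x_t)+w_t+\beta_j(x_t-z_t)\big)$ has norm at most $\sigma$.
> 5. Find $y_t\in\mathcal C_<$ such that $e_t'=b_t+\beta_j(\tilde y_t-x_t)-w_t$ has norm at most $\sigma$, where $b_t=\nabla g(y_t)$ and $\tilde y_t=y_t+E_j(b_t)$.
> 6. With $a_t=e_t-w_t-\beta_j(x_t-z_t)$, form the affine function $\ell_t(u,v)=\langle u-x_t,a_t+v\rangle+\langle u-\tilde y_t,b_t-v\rangle$.
> 7. End the stage if some probability vector $\pi$ satisfies $\sum_{k\le t}\pi_k\ell_k\ge-\delta_j$ on $S_j$.
> 8. Set $\bar u_{j+1}=\Pi_{\mathbb B(x^\circ,D)}\big(\sum_k\pi_kx_k\big)$, $\ \bar v_{j+1}=\sum_k\pi_kb_k$, and $q_{j+1,i}=\Pi_{\mathbb B(0,G)}\big(\sum_k\pi_k\nabla\varphi_i(y_k)\big)$.
> 9. After stage $J$, return $\hat x\in\mathcal C_=$ with $\big\|P\big(F_J(\hat x)+\bar v_{J+1}+\chi(\hat x-\bar u_{J+1})\big)\big\|\le\sigma$.

Lines 4 and 5 form one inexact ACVI step. To see this, let $\bar\alpha=\sum_{k\le j}\alpha_k$. Then $e_t$ is the residual of (X) with penalty $\beta_j+\bar\alpha$ and a shifted $w$. Likewise, $e_t'$ is the gradient of the objective in (Y) with barrier weight $(1+\beta_j\bar\alpha/\chi^2)\mu$ and a shifted $w$. Line 9 is one more instance of (X).

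**Theorem 3.1** (Last-iterate complexity of C-ACVI). *Suppose that the assumptions of §2 hold and every $\nabla\varphi_i$ is $H$-Lipschitz. For $0<\varepsilon\le MD$, the last iterate of Algorithm 1 satisfies*
$$\hat x\in\mathcal C\qquad\text{and}\qquad\mathcal G(\hat x,\mathcal C)\le\varepsilon.$$
*The total number of ACVI steps is*
$$\mathcal O\Big(\sqrt\kappa+\min\{m,\Gamma^{2/3}\}\log^2(\kappa+m\Gamma)\Big).$$

With a budget of $K$ steps, the gap is therefore $\mathcal O(\Lambda HD^2/K^2)$ once $K$ exceeds $m$ by a polylogarithmic factor. Without that condition it is $\mathcal O(\Lambda HD^2/K^2)+\tilde{\mathcal O}(\Lambda GD/K^{3/2})$. The operator enters these bounds only through $\|F(x^\circ)\|$. The proof is in App. B.1.

### 3.2 Last-iterate convergence for continuously differentiable constraints

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. By uniform continuity, there is always a modulus with
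$$\|\nabla\varphi_i(x)-\nabla\varphi_i(x')\|\le\omega(\|x-x'\|)\qquad\text{for all }i\text{ and }x,x'\in\mathbb B(x^\circ,3D).$$

**Theorem 3.2** (Last-iterate complexity for $C^1$ constraints). *Suppose that the assumptions of §2 hold. Let $N\ge1$ be such that $\Delta=\frac DN\,\omega(\frac DN)\le s/2$. Applied to the smoothed constraints of App. B.2, Algorithm 1 returns $\hat x\in\mathcal C$ with $\mathcal G(\hat x,\mathcal C)\le\Lambda\Delta$ after*
$$\mathcal O\Big(N+\min\{m,(GD/\Delta)^{2/3}\}\log^2(mNGD/\Delta)\Big)$$
*steps. In particular, for all large $K$, a budget of $K$ steps gives*
$$\mathcal G(\hat x,\mathcal C)=\mathcal O\Big(\frac{\Lambda D}{K}\,\omega\Big(\frac DK\Big)\Big)=o(1/K).$$

This bound is uniform over all dimensions and all problems that share $m,s,D,M,G$ and $\omega$. Smoothing changes the barrier in (Y) and leaves (X) as it is. Feasibility and the gap refer to the original set $\mathcal C$. For $\nu$-Hölder gradients, the rate is $\mathcal O(K^{-1-\nu})$.

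## 4 Specialization of C-ACVI for Few Inequality Constraints

Centroids are expensive to compute. When $m$ is small, they can be replaced by an update in the spirit of the ellipsoid method and the second-order perceptron (Cesa-Bianchi et al., 2005).

**The rank-one rule.** In stage $j$, set
$$A_j=\frac{16}{\delta_j}\Big(\beta_j\hat r_j^2+\frac{\rho_j^2}{\beta_j}\Big),\qquad d_j=m\log(1+R_j^2),\qquad\tau_j=\frac1{\sqrt{A_j}+1+3d_j}.$$
Start from $\xi_1=0$ and $\Sigma_1=I+R_j^2\,\Pi_{\operatorname{span}\mathcal K_j}$. In line 3, use $(z_t,w_t)=\Psi_j^{-1}(\xi_t)$. If the stage continues, let $\nu_t$ be the gradient of $\ell_t\circ\Psi_j^{-1}$, put $\hat\nu_t=\nu_t/\sqrt{\nu_t^\top\Sigma_t\nu_t}$, and update
$$\xi_{t+1}=\xi_t-\Sigma_t\hat\nu_t,\qquad\Sigma_{t+1}^{-1}=\begin{cases}\Sigma_t^{-1}+\tau_j\hat\nu_t\hat\nu_t^\top&\text{if }\|\hat\nu_t\|<1/2,\\ \Sigma_t^{-1}&\text{otherwise.}\end{cases}$$
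Each update takes $\mathcal O(n^2)$ arithmetic operations.

**Theorem 4.1** (Last-iterate complexity with the rank-one rule). *Under the assumptions of Theorem 3.1, this variant returns $\hat x\in\mathcal C$ with $\mathcal G(\hat x,\mathcal C)\le\varepsilon$ after $\mathcal O\big(\sqrt\kappa+m^2\log^3(\kappa+m\Gamma)\big)$ ACVI steps.*

## 5 Lower Bounds

Consider a deterministic method that knows the constraints, the point $x^\circ$ and all constants. It makes $K$ queries and then outputs an arbitrary $\hat x\in\mathbb R^n$. A query is either an evaluation of $F$ or an exact solution of (X), for any $z,w,\beta$. Since we allow infeasible outputs, we measure
$$\operatorname{err}(\hat x)=\mathcal G(\hat x,\mathcal C)+\max\{0,\varphi_1(\hat x),\dots,\varphi_m(\hat x)\}.$$

**Theorem 5.1** (Lower bounds on the number of subproblems). *There is an absolute constant $c>0$ such that, for every $K\ge1$ and every such method, the following instances exist with $n=400K+1$ and $(s,D,M,G)=(1,6,12,38)$.*

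*(i) For every modulus $\omega$ with $\omega(1)=1$, there is an instance with two constraints, whose gradients have modulus $72\omega$, on which $\operatorname{err}(\hat x)\ge c\,\omega(1/K)/K$. If $\omega(r)=r$, this instance has $H=2$.*

*(ii) There is an instance with $400K+1$ constraints and $H=2$ on which $\operatorname{err}(\hat x)\ge cK^{-3/2}$.*

Constraints can be duplicated. Hence, for these constants, any $m\ge2$ and small $\varepsilon$, every deterministic method needs
$$\Omega\big(\varepsilon^{-1/2}+\min\{m,\varepsilon^{-2/3}\}\big)$$
steps. This matches Theorem 3.1 up to the logarithmic factor in the second term. Part (i) also matches the rate of Theorem 3.2 for every modulus.

## 6 Discussion

For smooth constraints and fixed problem constants, the best dimension-free rate attainable with ACVI's subproblems has two regimes. It is $\tilde\Theta(K^{-3/2})$ while $K$ is at most of order $m$. It is $\Theta(K^{-2})$ once $K$ exceeds $m$ by a polylogarithmic factor.

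These results count subproblems and make no claim about running time. Algorithm 1 also computes centroids, solves a convex program in line 7, and needs the constants of §2. The rank-one rule removes the centroids, but it is not shown to attain $K^{-3/2}$ when $m$ is large. We leave open the exact logarithmic factors and lower bounds for randomized methods.

## A Additional Background

We use the following published facts. Below, $Z$ is a standard Gaussian vector.

**(A1) Monotone operators** (Rockafellar, 1970; Bauschke and Combettes, 2017). The operators $F+N_{\mathcal C_=}$ and $\partial g$ are maximal monotone, where $N_{\mathcal C_=}$ is the normal cone. Inverses and Cartesian products preserve maximal monotonicity. So does a sum of two operators if the domain of one meets the interior of the domain of the other. A maximal monotone operator has a zero if it is strongly monotone or has bounded domain.

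**(A2) Smooth convex functions** (Bauschke and Combettes, 2017, Theorem 18.15). A convex function $\varphi$ on $\mathbb R^n$ has an $H$-Lipschitz gradient if and only if its conjugate is $1/H$-strongly convex. In that case,
$$\varphi(y)-\varphi(u)-\langle\nabla\varphi(u),y-u\rangle\ge\tfrac1{2H}\|\nabla\varphi(y)-\nabla\varphi(u)\|^2.$$

**(A3) Grünbaum's inequality** (Lovász and Vempala, 2007, Lemma 5.12). For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.

**(A4) Šidák's inequality** (Šidák, 1967). For vectors $\nu_t$ and numbers $c_t\ge0$,
$$\mathbb P\big(|\langle\nu_t,Z\rangle|\le c_t\text{ for all }t\big)\ge\prod_t\mathbb P\big(|\langle\nu_t,Z\rangle|\le c_t\big).$$

**(A5) The McMullen–Vitale inequality** (Vitale, 1996). For a compact convex set $\mathcal K\subset\mathbb R^d$, the Wills functional satisfies
$$W(\mathcal K):=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(\xi,\mathcal K)^2/2}\,d\xi=\mathbb E\exp\max_{k\in\mathcal K}\big(\langle Z,k\rangle-\tfrac12\|k\|^2\big)\le\exp\mathbb E\max_{k\in\mathcal K}\langle Z,k\rangle.$$

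## B Missing Proofs

### B.1 Proof of Theorem 3.1

#### B.1.1 Setting and notations

For $p=(u,v)$, let $\|p\|_\chi^2=\|u\|^2+\|v\|^2/\chi^2$. Write $\bar p_j=(\bar u_j,\bar v_j)$ and $\mathcal B_j=\{p:\|p-\bar p_j\|_\chi\le r_j\}$. For $y\in\mathcal C_<$, put $\theta_i(y)=-\mu/\varphi_i(y)>0$, so that $\nabla g(y)=\sum_i\theta_i(y)\nabla\varphi_i(y)$.

Since $\varepsilon\le MD$ and $G\ge s/D$, we have $\Gamma\ge4$, $J\ge1$ and $T_j\ge1$. The definitions also give
$$\zeta\le\frac s{32G}\le\frac D{32},\qquad\chi=\frac{2m\Lambda G}D,\qquad\sum_j\eta_j\le\eta,\qquad r_J\le\zeta,\qquad\delta_j=\frac{\alpha_jr_{j+1}^2}4\le\eta r_{j+1},\tag{1}$$
$$\sqrt{\beta_j\delta_j}=\frac{\sqrt{T_j}\,\delta_j}{\hat r_j}\ge\frac{\sqrt{T_j}\,\eta}{6144J}\ge2\sigma.\tag{2}$$

**Approximate central points.** Let $\mathcal Z$ be the set of pairs $(u,v)$ with $u\in\mathcal C_=$ for which some *witness* $u'\in\mathcal C_<$ satisfies
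$$v=\nabla g(u'),\qquad\|u-u'\|\le\zeta,\qquad\|P(F(u)+v)\|\le\eta.$$

**Stage solutions.** For $-J-1\le j\le J$, define
$$\mathcal M_j(u,v)=\big(F_j(u)+N_{\mathcal C_=}(u)+v\big)\times\big((\partial g)^{-1}(v)+E_j(v)-u\big),$$
where $F_{-J-1}=F$ and $E_{-J-1}=0$. By (A1), $\mathcal M_j$ is maximal monotone.

For $j\ge-J$, it is strongly monotone and has a zero $p_j^\star$. The operator $F+N_{\mathcal C_=}+\partial g$ is maximal monotone with bounded domain, so it has a zero $u$. Then $p^\star_{-J-1}=(u,\nabla g(u))$ is a zero of $\mathcal M_{-J-1}$. Explicitly, $p_j^\star=(u,v)$ satisfies $u\in\mathcal C_=$ and
$$P(F_j(u)+v)=0,\qquad v=\nabla g(u')\quad\text{for }u'=u-E_j(v).\tag{3}$$

#### B.1.2 Intermediate results

Lemmas B.1–B.4 establish correctness for any choice of the points $(z_t,w_t)$. Lemmas B.5 and B.6 bound the length of a stage.

**Lemma B.1** (barrier inequalities). *For $y,u'\in\mathcal C_<$ and $x\in\mathbb R^n$,*
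$$\langle\nabla g(u'),x-u'\rangle\le m\mu+\sum_i\theta_i(u')\varphi_i(x),\tag{4}$$
$$\langle\nabla g(y)-\nabla g(u'),y-u'\rangle\ge\frac1{2H}\sum_i\theta_i(u')\|\nabla\varphi_i(y)-\nabla\varphi_i(u')\|^2.\tag{5}$$

*Proof.* Inequality (4) follows from convexity and $\theta_i(u')\varphi_i(u')=-\mu$. For (5), convexity and the fact that $\theta_i$ increases with $\varphi_i$ give
$$\langle\nabla g(y),y-u'\rangle\ge\sum_i\theta_i(y)\big(\varphi_i(y)-\varphi_i(u')\big)\ge\sum_i\theta_i(u')\big(\varphi_i(y)-\varphi_i(u')\big).$$
Subtract $\langle\nabla g(u'),y-u'\rangle$ and apply (A2) to each $\varphi_i$. ∎

**Lemma B.2** (properties of $\mathcal Z$). *Let $(u,v)\in\mathcal Z$ have witness $u'$.*

*(i) We have $u\in\mathcal C$, $\|u'-x^\circ\|\le2D$, $\|\theta(u')\|_1\le\Lambda$ and $\|v\|\le\Lambda G$.*

*(ii) If $x\in\mathcal C_=$ satisfies $\|x-u\|\le\zeta$ and $\|P(F(x)-F(u))\|\le\eta$, then $x\in\mathcal C$ and $\mathcal G(x,\mathcal C)\le\varepsilon$.*

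*Proof.* By (1), the point $x^\circ+u-u'$ lies in $\mathcal C_<$. Its midpoint with $u'$ is $(x^\circ+u)/2$, which therefore lies in $\mathcal C$. Hence $\|u-x^\circ\|\le2D$ and $u'\in\mathbb B(x^\circ,3D)$. Writing $\theta=\theta(u')$, we get $\|v\|\le G\|\theta\|_1$.

Monotonicity gives $\langle F(u),u-x^\circ\rangle\ge-2MD$, so $\langle v,u-x^\circ\rangle\le2\eta D+2MD$. Applying (4) at $x^\circ$ yields
$$s\|\theta\|_1\le m\mu+\langle v,u'-u\rangle+\langle v,u-x^\circ\rangle\le\tfrac s{32}\|\theta\|_1+\tfrac{11}4MD.$$
Thus $\|\theta\|_1\le\Lambda$ and $\|v\|\le\Lambda G$.

It follows that $\varphi_i(u')\le-\mu/\Lambda=-2G\zeta$. Every $x\in\mathcal C_=$ with $\|x-u\|\le\zeta$ lies in $\mathbb B(x^\circ,3D)$ and within $2\zeta$ of $u'$, so it is feasible. Taking $x=u$ gives $u\in\mathcal C$ and $\|u'-x^\circ\|\le D+\zeta$, which completes (i).

For $x$ as in (ii) and any $x'\in\mathcal C$, inequality (4) gives
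$$\begin{aligned}\langle F(x),x-x'\rangle&=\langle P(F(x)+v),x-x'\rangle+\langle v,x'-u'\rangle+\langle v,u'-x\rangle\\&\le2\eta D+m\mu+2\Lambda G\zeta\le\varepsilon.\qquad∎\end{aligned}$$

The next lemma shows that one certificate improves both the center and the polytope.

**Lemma B.3** (effect of a certificate). *Suppose stage $j$ ends with weights $\pi$, and let $\hat p=\sum_t\pi_t(x_t,b_t)$. Let $p=(u,v)\in\mathcal Z\cap S_j$ have witness $u'$, and set*
$$h=\big(P(F_j(u)+v),\ u'+E_j(v)-u\big).$$
*Then*
$$\alpha_j\|\hat p-p\|_\chi^2+\frac{\operatorname{dist}(v,Q_{j+1})^2}{2\Lambda H}\le\delta_j-\langle h,\hat p-p\rangle.\tag{6}$$

*Proof.* We have $Pa_t=PF_j(x_t)$ and $x_t-u\in\ker\mathbf C$. Therefore
$$\begin{aligned}-\ell_t(p)={}&\langle x_t-u,F_j(x_t)-F_j(u)\rangle+\langle E_j(b_t)-E_j(v),b_t-v\rangle\\&+\langle y_t-u',b_t-v\rangle+\langle h,(x_t,b_t)-p\rangle.\end{aligned}$$
The first two terms sum to at least $\alpha_j\|(x_t,b_t)-p\|_\chi^2$. The third is bounded below by (5).

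Average with the weights $\pi_t$, and use line 7 and Jensen's inequality. Since $\|\nabla\varphi_i(u')\|\le G$, the projection defining $q_{j+1,i}$ does not increase the distance to $\nabla\varphi_i(u')$. We obtain
$$\alpha_j\|\hat p-p\|_\chi^2+\frac1{2H}\sum_i\theta_i(u')\|q_{j+1,i}-\nabla\varphi_i(u')\|^2\le\delta_j-\langle h,\hat p-p\rangle.$$
By Lemma B.2, the point $\sum_i\theta_i(u')q_{j+1,i}$ lies in $Q_{j+1}$. By Cauchy–Schwarz, its squared distance to $v$ is at most $\Lambda$ times the sum in the last display. ∎

**Lemma B.4** (invariants). *For each $j\in\{-J,\dots,J+1\}$ for which $\bar p_j$ has been computed:*

*(a) $\|p_{j-1}^\star-\bar p_j\|_\chi\le r_j/2$;*

*(b) $\mathcal B_j\subset\mathcal B_k$ for $-J\le k\le j$;*

*(c) $\operatorname{dist}(v,Q_j)\le\rho_j$ for every $(u,v)\in\mathcal Z\cap\mathcal B_j$.*

*Proof.* Let $j=-J$. Since $p^\star_{-J-1}\in\mathcal Z$, Lemma B.2 bounds the distance in (a) by $D+\Lambda G/\chi\le2D\le r_{-J}/2$. Claim (b) is trivial. For (c), compare $v$ with $\sum_i\theta_i(u')\nabla\varphi_i(x^\circ)\in Q_{-J}$. The distance is at most $2\Lambda HD$, which is at most $\rho_{-J}$ because $16^J\ge\kappa$.

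Now assume the claims for some $j\le J$, and suppose that stage $j$ ends.

*The stage solution lies in the search region.* Monotonicity of $\mathcal M_{j-1}$ at $p_j^\star$ and $p_{j-1}^\star$ gives $\langle p_j^\star-\bar p_j,\,p_j^\star-p_{j-1}^\star\rangle_\chi\le0$. Hence
$$\|p_j^\star-\bar p_j\|_\chi\le\|p_{j-1}^\star-\bar p_j\|_\chi\le r_j/2.\tag{7}$$
By (b) and (1), every $(u,v)\in\mathcal B_j$ with $u\in\mathcal C_=$ satisfies
$$\|F_j(u)-F(u)\|\le\sum_{k\le j}\alpha_kr_k\le\eta,\qquad\|E_j(v)\|\le\eta/\chi=\zeta.\tag{8}$$
Together, (3), (7) and (8) show that $p_j^\star\in\mathcal Z\cap\mathcal B_j$, with the witness given in (3). Moreover $\mathcal Z\cap\mathcal B_j\subset S_j$. This follows from (c) and the fact that $\mathbb B(x^\circ,D)$ contains both $\mathcal C$ and $\bar u_j$.

*Claims (a) and (b).* Apply (6) at $p_j^\star$, where $h=0$. It gives
$$\|\hat p-p_j^\star\|_\chi\le\sqrt{\delta_j/\alpha_j}=r_{j+1}/2.$$
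The projection in line 8 does not increase this distance, so (a) holds for $j+1$. By (7), every point of $\mathcal B_{j+1}$ is within $\frac32r_{j+1}+\frac12r_j\le r_j$ of $\bar p_j$. This proves (b).

*Claim (c).* Let $p=(u,v)\in\mathcal Z\cap\mathcal B_{j+1}$. Then $p\in S_j$ and $\|\hat p-p\|_\chi\le2r_{j+1}$. By (8), the two components of $h$ have norms at most $2\eta$ and $2\eta/\chi$. Thus $|\langle h,\hat p-p\rangle|\le3\eta\|\hat p-p\|_\chi$, and (6) gives
$$\operatorname{dist}(v,Q_{j+1})^2\le2\Lambda H(\delta_j+6\eta r_{j+1})\le14\Lambda H\eta r_{j+1}\le\rho_{j+1}^2.\qquad∎$$

Within stage $j$, write $\xi_t=\Psi_j(z_t,w_t)$ and let $\nu_t$ be the gradient of $\ell_t\circ\Psi_j^{-1}$. Recall $A_j$ from §4.

**Lemma B.5** (an unfinished stage has a margin). *If stage $j$ has not ended after $T$ steps, there is a point $\xi^\circ$ with*
$$\operatorname{dist}(\xi^\circ,\mathcal K_j)^2\le A_j,\qquad\langle\nu_t,\xi_t-\xi^\circ\rangle>2\|\nu_t\|\quad\text{for all }t\le T.\tag{9}$$
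*In particular, $\nu_t\ne0$ for all $t\le T$.*

*Proof.* We drop the indices $j$ and $t$. The gradient of $\ell$ is $(a+b,\tilde y-x)$, so
$$\|\nu\|^2=\frac\delta{16}\Big(\frac{\|a+b\|^2}\beta+\beta\|\tilde y-x\|^2\Big).$$
Substituting $a+w=e+\beta(z-x)$ and $b-w=e'+\beta(x-\tilde y)$ gives
$$\ell(z,w)=\frac{\|\beta(z-x)+e\|^2+\|\beta(z-\tilde y)+e'\|^2-\|e\|^2-\|e'\|^2}{2\beta}+\frac\beta2\|x-\tilde y\|^2.$$
Here $\beta(z-\tilde y)+e'=a+b-e$, whose squared norm is at least $\frac12\|a+b\|^2-\sigma^2$. Using (2), we find
$$\ell(z,w)\ge\frac{4\|\nu\|^2}\delta-\frac{3\sigma^2}{2\beta}\ge\frac{4\|\nu\|^2}\delta-\frac\delta2.$$

The set $S_j$ is compact and convex, and the test in line 7 has failed. By the minimax theorem, some $p^\circ\in S_j$ satisfies $\ell_t(p^\circ)<-\delta$ for all $t\le T$. Put $\xi^\circ=\Psi_j(p^\circ)$. The definition of $S_j$ gives the first part of (9). For the second,
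$$\langle\nu_t,\xi_t-\xi^\circ\rangle=\ell_t(z_t,w_t)-\ell_t(p^\circ)>\frac{4\|\nu_t\|^2}\delta+\frac\delta2\ge2\|\nu_t\|.\qquad∎$$

**Lemma B.6** (number of centroid cuts). *If the points $\xi_t$ are chosen by line 3 and (9) holds, then*
$$T\log\tfrac32\le\tfrac12A_j+\min\Big\{m\log(1+R_j),\ R_j\sqrt{2\log(m+1)}\Big\}.$$

*Proof.* Consider the measure on $\mathbb R^{2n}$ with density $(2\pi)^{-n}e^{-\operatorname{dist}(\xi,\mathcal K_j)^2/2}$. This density and its restrictions to convex sets are log-concave. By (A3), each cut keeps a fraction of the mass between $1/e$ and $1-1/e$. So all centroids are well defined, and the set
$$U=\{\xi:\langle\nu_t,\xi-\xi_t\rangle\le0,\ t\le T\}$$
has mass at most $(1-1/e)^TW(\mathcal K_j)$.

Let $V=\{\xi:|\langle\nu_t,\xi\rangle|\le2\|\nu_t\|,\ t\le T\}$. By (9), $\xi^\circ+V\subset U$. Put $k=\xi^\circ-\Pi_{\mathcal K_j}\xi^\circ$, so that $\|k\|^2\le A_j$ and $\operatorname{dist}(\xi^\circ+\xi,\mathcal K_j)\le\|k+\xi\|$. By the symmetry of $V$ and (A4), the mass of $U$ is at least
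$$e^{-\|k\|^2/2}\,\mathbb E\big[\mathbf 1_V(Z)\cosh\langle k,Z\rangle\big]\ge e^{-A_j/2}\,(0.95)^T.$$
Since $0.95/(1-1/e)>3/2$, we obtain $T\log\frac32\le A_j/2+\log W(\mathcal K_j)$.

It remains to bound $W(\mathcal K_j)$. In suitable orthonormal coordinates, $\mathcal K_j\subset[-R_j,R_j]^{m'}\times\{0\}$ with $m'\le m$. Integrating coordinatewise gives
$$W(\mathcal K_j)\le\big(1+2R_j/\sqrt{2\pi}\big)^{m'}\le(1+R_j)^m.$$
Also, $\max_{\xi\in\mathcal K_j}\langle Z,\xi\rangle$ is a maximum of $m+1$ centered Gaussian variables of variance at most $R_j^2$. Thus (A5) gives $\log W(\mathcal K_j)\le R_j\sqrt{2\log(m+1)}$. ∎

#### B.1.3 Proving Theorem 3.1

**Number of steps.** We have $\hat r_j/\sqrt{r_j}\le2\sqrt D\,4^{-|j|}$ and $\eta_j\ge2^{-|j|}\eta/6$. Therefore
$$\frac{\hat r_j\rho_j}{\delta_j}=4096\,\frac{\hat r_j}{\sqrt{r_j}}\,\frac{\sqrt{\Lambda H\eta}}{\eta_j}=\mathcal O\big(2^{-|j|}\sqrt\kappa\big)=\mathcal O(T_j).$$
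Together with (2), this gives
$$A_j=16\Big(T_j+\frac{(\hat r_j\rho_j/\delta_j)^2}{T_j}\Big)=\mathcal O(T_j),\qquad R_j=\mathcal O\Big(\frac{J\Gamma}{\sqrt{T_j}}\Big).\tag{10}$$

Both $\log\Gamma$ and $\log(m+1)$ are $\mathcal O(J)$. There are two cases.

- If $m\le\Gamma^{2/3}$, then $m\log(1+R_j)=\mathcal O(mJ)=\mathcal O(T_j)$.
- Otherwise $T_j\ge J\Gamma^{2/3}$, and $R_j\sqrt{2\log(m+1)}=\mathcal O(J\Gamma^{2/3})=\mathcal O(T_j)$.

By Lemmas B.5 and B.6, stage $j$ ends after $\mathcal O(T_j)$ steps. The claimed total follows from
$$\sum_{j=-J}^JT_j\le3\sqrt\kappa+3J^2\min\{m,\Gamma^{2/3}\}.$$

**Accuracy of the last iterate.** Let $(u,v)=p_J^\star$. The proof of Lemma B.4 shows that this point lies in $\mathcal Z$. Subtract the equation $P(F_J(u)+v)=0$ from the residual in line 9. Lemma B.4(a) for $j=J+1$ and (1) give
$$\Big\|P(F(\hat x)-F(u))+\Big(\chi+\sum_k\alpha_k\Big)(\hat x-u)\Big\|\le\sigma+\|v-\bar v_{J+1}\|+\chi\|u-\bar u_{J+1}\|\le\sigma+\chi r_{J+1}\le\eta.$$
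By monotonicity, the two vectors summed on the left have nonnegative inner product. Each of them therefore has norm at most $\eta$. Thus $\|P(F(\hat x)-F(u))\|\le\eta$ and $\|\hat x-u\|\le\eta/\chi=\zeta$. Lemma B.2(ii) completes the proof. ∎

### B.2 Proof of Theorem 3.2

#### B.2.1 Smoothing the constraints

Set $h=D/N$ and $H=\omega(h)/h$, so that $\Delta=Hh^2$. Define
$$\Theta_i(q)=\max_{u\in\mathcal C}\Big\{\langle q,u\rangle-\varphi_i(u)+\frac{\|q-\nabla\varphi_i(u)\|^2}{2H}\Big\},\qquad\hat\varphi_i(y)=\Delta+\max_{\|q\|\le G}\big\{\langle q,y\rangle-\Theta_i(q)\big\}.$$
This combines inexact smoothness (Devolder et al., 2014) with interpolation by conjugation (Taylor et al., 2017).

**Lemma B.7.** *Each $\hat\varphi_i$ is convex and $G$-Lipschitz on $\mathbb R^n$, and its gradient is $H$-Lipschitz. On $\mathcal C$, we have $\varphi_i+\Delta/2\le\hat\varphi_i\le\varphi_i+\Delta$.*

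*Proof.* The function $\Theta_i$ is a maximum of $1/H$-strongly convex functions. So $\hat\varphi_i-\Delta$ is the conjugate of a $1/H$-strongly convex function with domain $\mathbb B(0,G)$. With (A2), this gives the first assertion.

Fix $x\in\mathcal C$. Choosing $u=x$ in $\Theta_i$ gives the upper bound.

For the lower bound, concavity yields $\omega(r)\le H\max\{h,r\}$. Hence $\int_0^r\omega\le\Delta/2+Hr^2/2$. Let
$$\psi=\varphi_i-\varphi_i(x)-\langle\nabla\varphi_i(x),\,\cdot-x\rangle\ge0.$$
For $u\in\mathcal C$, put $k=\nabla\psi(u)$. Then $\|k\|\le\omega(D)\le HD$, so the segment from $u$ to $u-k/H$ lies in $\mathbb B(x^\circ,2D)$. Consequently,
$$0\le\psi(u-k/H)\le\psi(u)-\frac{\|k\|^2}H+\int_0^{\|k\|/H}\omega\le\psi(u)-\frac{\|k\|^2}{2H}+\frac\Delta2.$$
This holds for all $u\in\mathcal C$. For $q=\nabla\varphi_i(x)$, it says that $\langle q,x\rangle-\Theta_i(q)\ge\varphi_i(x)-\Delta/2$. ∎

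#### B.2.2 Proving Theorem 3.2

Let $\hat{\mathcal C}=\{x\in\mathcal C_=:\hat\varphi_i(x)\le0,\ i\in[m]\}$. Lemma B.7 gives $\hat\varphi_i(x^\circ)\le-s/2$.

We claim that $\hat{\mathcal C}\subset\mathcal C$. Otherwise, the segment from $x^\circ$ to a point of $\hat{\mathcal C}\setminus\mathcal C$ contains a point of $\mathcal C$ at which some $\varphi_i$ vanishes. There $\hat\varphi_i\ge\Delta/2>0$, which contradicts the convexity of $\hat{\mathcal C}$.

The smoothed problem thus satisfies the assumptions of Theorem 3.1 with constants $s/2,D,M,G,H$. Run Algorithm 1 on it with $\varepsilon=MD\Delta/s=\Lambda\Delta/4$. Its parameters are $\kappa=8N^2$ and $\Gamma=8GD/\Delta$, which gives the stated number of steps. The output satisfies $\hat x\in\hat{\mathcal C}\subset\mathcal C$ and $\mathcal G(\hat x,\hat{\mathcal C})\le\varepsilon$.

Put $\tau=\Delta/s\le1/2$. For $x\in\mathcal C$, Lemma B.7 shows that $(1-\tau)x+\tau x^\circ\in\hat{\mathcal C}$. Monotonicity gives $\langle F(\hat x),\hat x-x^\circ\rangle\ge-MD$. Therefore
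$$(1-\tau)\langle F(\hat x),\hat x-x\rangle\le\varepsilon+\tau MD=2\varepsilon,$$
and so $\mathcal G(\hat x,\mathcal C)\le4\varepsilon=\Lambda\Delta$.

Finally, concavity gives $\Delta\ge D\omega(D)/N^2$. The second term of the step count is therefore at most $N$ for all large $N$. Take $N$ to be a small absolute multiple of $K$, and use $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. This gives the stated rate. ∎

### B.3 Proof of Theorem 4.1

Only the bound on the length of a stage needs a new proof. We drop the index $j$. Suppose that the stage has not ended after $T$ steps, and take $\xi^\circ$ from Lemma B.5. Let $T''$ be the number of these steps that change $\Sigma$, and let $T'=T-T''$.

Each change multiplies $\det\Sigma^{-1}$ by $1+\tau$, and $\log\det\Sigma_1^{-1}\ge-d$. On the other hand, $\Sigma_{T+1}^{-1}\preceq I+\tau\sum\hat\nu_t\hat\nu_t^\top$, where the sum has $T''$ terms, each with $\|\hat\nu_t\|<1/2$. Since $\tau\le1$,
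$$\frac{\tau T''}2-d\le\log\det\Sigma_{T+1}^{-1}\le\frac{\tau T''}4,\qquad\text{so}\qquad T''\le\frac{4d}\tau.$$

Define
$$\Phi_t=(\xi_t-\xi^\circ)^\top\Sigma_t^{-1}(\xi_t-\xi^\circ),\qquad\lambda_t=\langle\hat\nu_t,\xi_t-\xi^\circ\rangle.$$
By (9) and Cauchy–Schwarz, $2\|\hat\nu_t\|<\lambda_t\le\sqrt{\Phi_t}$. Points of $\mathcal K$ have $\Sigma_1^{-1}$-norm at most $1$, and $\Sigma_1^{-1}\preceq I$. Hence $\Phi_1\le(\sqrt A+1)^2$.

If $\Sigma$ is unchanged at step $t$, then $\lambda_t>1$ and
$$\Phi_{t+1}=\Phi_t-2\lambda_t+1\le\Phi_t-1.$$
If $\Sigma$ changes and $\tau\sqrt{\Phi_t}\le2$, then
$$\Phi_{t+1}=\Phi_t-2\lambda_t+1+\tau(\lambda_t-1)^2\le\Phi_t+2+\lambda_t(\tau\lambda_t-2)\le\Phi_t+2.$$
The condition $\tau\sqrt{\Phi_t}\le2$ holds at every step by induction, because $\tau^2(\Phi_1+2T'')\le1+8d\tau<4$.

Since $\Phi_{T+1}\ge0$, we get $T'\le\Phi_1+2T''$. Thus
$$T\le(\sqrt A+1)^2+12d/\tau=\mathcal O(1+A+d^2).$$
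By (10), $A_j=\mathcal O(T_j)$ and $d_j=\mathcal O(mJ)$. Summing over the stages gives $\mathcal O(\sqrt\kappa+m^2J^3)$. ∎

### B.4 Proof of Theorem 5.1

The notation in this subsection is local. Let $N=100K$, and write $x=(t,u,v)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^{2N}$. There are no equality constraints.

**The constraints.** Let $\mathcal C=\{x:\|x\|^2-9\le0,\ \psi(v)-t\le0\}$ and $x^\circ=(1,0,0)$.

- In case (i), $\psi(v)=\int_0^{\|v\|}\omega$.
- In case (ii), $\psi(v)=\|v\|_\infty$. The second constraint is written as $4N$ affine inequalities, one for each coordinate of $v$ and each sign.

The values $s=1$, $D=6$ and $G=38$ are valid in both cases. The value $H=2$ is valid in case (ii), and in case (i) when $\omega(r)=r$.

To check the modulus in case (i), let $\|v\|\ge\|v'\|>0$ and $r=\|v-v'\|$. Then
$$\|\nabla\psi(v)-\nabla\psi(v')\|\le\omega(r)+\omega(\|v'\|)\min\{2,r/\|v'\|\}\le3\omega(r),$$
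and the bound extends to $v'=0$ by continuity. For the ball constraint, $2r\le72\,\omega(r)$ whenever $r\le36$, because $\omega(r)\ge\min\{r,1\}$.

**The operator.** Let $e_1,\dots,e_N\in\mathbb R^{2N}$ be orthonormal vectors, to be chosen below. Write $u_i=\langle u,e_i\rangle$ and $v_i=\langle v,e_i\rangle$, and put $a=2/\sqrt N$. Define
$$c_i(x)=(u_i+v_i)-(u_{i-1}-v_{i-1}),\qquad i=1,\dots,N+1,$$
with the conventions $u_0-v_0=a$ and $u_{N+1}+v_{N+1}=0$. The gradients of these affine functions are mutually orthogonal and have norm at most $2$. Also,
$$\sum_{i=1}^{N+1}c_i(x)=2\sum_{i=1}^Nv_i-a.\tag{11}$$
For a small $\iota>0$, let $F=\nabla f$, where
$$f(x)=t+\frac5{\sqrt N}\sum_{i=1}^{N+1}\Big(\sqrt{c_i(x)^2+\iota^2}-\iota\Big).$$
The function $f$ is smooth and convex, and $\|F\|\le12$ everywhere. Subproblem (X) returns the proximal point of $f/\beta$ at $z-w/\beta$. We call $z-w/\beta$, or the point at which $F$ is evaluated, the *query point*.

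**Choosing the vectors.** At query $k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $u$- and $v$-parts of the first $k$ query points. All later vectors will be orthogonal to these parts too. Hence $c_i=0$ at the $k$-th query point for every $i>k$.

Answer the query using the function $f_k$ obtained by truncating the sum in $f$ at $i=k$. This function depends only on $e_1,\dots,e_k$. Its proximal map moves the query point only along the $t$-axis and the vectors $\nabla c_1,\dots,\nabla c_k$. So $c_i=0$ for $i>k$ at the proximal point as well. The omitted terms have zero gradient at both points, and the answer is therefore correct for $f$.

After the method outputs $\hat x=(\hat t,\hat u,\hat v)$, consider the subspace orthogonal to $e_1,\dots,e_K$, to $\hat u$ and $\hat v$, and to the $u$- and $v$-parts of all query points. Its dimension is at least $2N-3K-2\ge N$. An extreme point of its intersection with $[-1,1]^{2N}$ has at least $N$ coordinates equal to $\pm1$. The subspace thus contains a unit vector $\bar e$ with $\|\bar e\|_\infty\le N^{-1/2}$. Choose orthonormal vectors $e_{K+1},\dots,e_N$ in this subspace with sum $\sqrt{N-K}\,\bar e$.

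**A good feasible point.** Set
$$v^\star=\frac a{2(N-K)}\sum_{i>K}e_i=\frac{\bar e}{\sqrt{N(N-K)}},\qquad u^\star=\sum_{i=1}^N\Big(a-v_i^\star-2\sum_{k<i}v_k^\star\Big)e_i.$$
Then $\|v^\star\|\le2/N$, $\|v^\star\|_\infty\le2N^{-3/2}$ and $\|u^\star\|\le a\sqrt N=2$. The point $x^\star=(\psi(v^\star),u^\star,v^\star)$ is feasible, and every $c_i$ vanishes there. Hence $f(x^\star)=\psi(v^\star)$.

**The error of the output.** Let $V=\max\{0,\varphi_1(\hat x),\dots,\varphi_m(\hat x)\}$, so that $\hat t+V\ge\psi(\hat v)\ge0$. Let $\psi_+=\min_{\|v\|\ge5/N}\psi(v)$. In both cases, $\psi_+\le5/N$.

If $\|\hat v\|\ge5/N$, then $f(\hat x)+V\ge\psi_+$. Otherwise, since $\hat v_i=0$ for $i>K$, we have $2\sum_i\hat v_i\le10\sqrt K/N=a/2$. By (11), $\sum_i|c_i(\hat x)|\ge1/\sqrt N$, and so $f(\hat x)+V\ge5/N-6\sqrt N\iota$.

Convexity gives $\mathcal G(\hat x,\mathcal C)\ge f(\hat x)-f(x^\star)$. In either situation, therefore,
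$$\operatorname{err}(\hat x)\ge\psi_+-\psi(v^\star)-6\sqrt N\iota.$$
In case (i),
$$\psi_+-\psi(v^\star)\ge\int_{2/N}^{5/N}\omega\ge\frac{3\,\omega(1/N)}N\ge\frac{3\,\omega(1/K)}{10^4K}.$$
In case (ii),
$$\psi_+-\psi(v^\star)\ge\Big(\frac5{\sqrt2}-2\Big)N^{-3/2}\ge10^{-3}K^{-3/2}.$$
These bounds depend only on $K$ and $\omega$. Fixing $\iota$ in advance so that $6\sqrt N\iota$ is at most half of the relevant bound proves the theorem. ∎
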